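# A short proof of the variance bounds for block shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block shadows learn properties of an $n$-qubit state from independent random Clifford measurements on groups of $k$ qubits. Cho and Kim showed that their variance is at most $3^{n/k}\|O\|_2^2$ for every observable $O$. For $k2^k=\Omega(n)$, they also showed that this bound is tight, that the exponential factor disappears for typical states, and that $\mathcal O(\max\{3^{n/k}/\epsilon^2,2^n/\epsilon\})$ copies suffice to estimate the purity. Here, we give a short proof of these results. We perturb the estimator by one coin flip per block. This can only increase its second moment, and it turns that moment into a sum of $3^{n/k}$ partially transposed marginals of the state. The operator norm of the sum gives the worst-case bound, and its Hilbert–Schmidt norm gives the purity bound. The proof needs no induction, Pauli expansion, or case analysis.

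## 1 Introduction

Quantum devices can prepare states that are far too large to reconstruct in full. Classical shadows [1] predict selected properties of such states from randomized measurements, at a cost set by the variance of the estimator. Global Clifford measurements have small variance for low-rank observables but require deep circuits. This has motivated shallow alternatives [2].

One of the simplest alternatives divides the qubits into blocks and measures each block in an independent random Clifford basis. Cho and Kim [3] analyzed this block shadow for typical states, for worst-case states, and for purity estimation. Their bounds have compact forms, but each comes from a separate calculation.

### 1.1 Contributions and scope

Ref. [3] does not label a main theorem. We take it to be the set of block-shadow guarantees in Section 3 of that paper, Eqs. (3)–(6), which we collect in Theorem 1. We prove them for every block size, with the worst-case and purity bounds holding for all mixed states. The one external input is the formula for the first three moments of a random stabilizer or Haar state.

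Our contribution is the proof, and in particular the operator inequality in Lemma 1. The table shows what it replaces.

| Result | Argument in Ref. [3] | Argument here |
|---|---|---|
| Typical fidelity | A four-case table of joint Pauli measurement probabilities, and three sums over it | One Haar average at a fixed outcome |
| Worst case | The global Clifford bound of Ref. [1], then an induction using conditional states and Pauli expansions | Lemma 1 gives $3^{n/k}$ terms of norm at most one |
| Purity | A double Pauli sum, the same table, a count of commuting pairs, and a regrouping by block support | The trace of the square of the operator in Lemma 1 |

We also recover the typical-case multi-shot bounds. We do not revisit the parts of Ref. [3] on derandomization, common randomized measurements, noise, or machine learning.

### 1.2 Related work

For a single block, the worst-case bound is due to Huang, Kueng, and Preskill [1]. Grier, Pashayan, and Schaeffer [4] write the second moment for one system as three permutation terms minus a correction. Lemma 1 for one block is essentially their observation. With many blocks and an entangled state, the corrections produce terms of both signs. We identify the correction as the variance of classical noise added to the estimator, which lets us discard it on all blocks at once.

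The choice of noise comes from a standard device: a Haar vector with a suitable random length is Gaussian, and its moments have no dimension-dependent denominators (see, e.g., Ref. [5]). Centered Gaussian moments also appear in the tomography analysis of Nayak and Zhou [6]. We need only two moments of the squared length, so a coin suffices.

For $k=1$, Huang, Wang, and Xu [7] bound the second moment of overlap estimators through a tensor power of a two-copy operator. We use the same step for general $k$, together with Hoeffding's variance decomposition [8]. Fidelity estimation for Haar-random targets under 2-design measurements is studied in Ref. [9].

Two other recent works treat different regimes. For $k=1$, the factor $3^n$ is not optimal, and Ref. [10] uses hypercontractivity to go below $2^n$ for positive observables. Ref. [11] removes the exponential factor by adding a second, staggered layer of blocks, which it analyzes with transfer matrices.

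## 2 Classical shadow

In one round, we apply a random unitary $U$ to $\rho$ and measure in the computational basis. The outcome $b$ determines the projector $\Phi=U^\dagger|b\rangle\langle b|U$. The shadow channel is $\mathcal M(\rho)=\mathbb E[\Phi]$, so the snapshot $\hat\rho=\mathcal M^{-1}(\Phi)$ has mean $\rho$. For Hermitian $O$, the variance of $\operatorname{Tr}(O\hat\rho)$ is at most

$$
\|O\|_{\mathrm{sh},\rho}^2=\mathbb E\big[\operatorname{Tr}(O\hat\rho)^2\big].
$$

Given $T\ge2$ independent snapshots, an unbiased estimator of $\operatorname{Tr}(\rho^2)$ is

$$
\hat p_2=\binom T2^{-1}\sum_{s<t}\operatorname{Tr}(\hat\rho_s\hat\rho_t).
$$

One positive operator controls both tasks. Write $|A\rangle\!\rangle=\sum_{i,j}A_{ij}|i\rangle|j\rangle$, so that $\langle\!\langle A|B\rangle\!\rangle=\operatorname{Tr}(A^\dagger B)$ and $(X\otimes Y^{\mathsf T})|A\rangle\!\rangle=|XAY\rangle\!\rangle$. Setting $\Gamma=\mathbb E\,|\hat\rho\rangle\!\rangle\langle\!\langle\hat\rho|$, we have

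$$
\|O\|_{\mathrm{sh},\rho}^2=\langle\!\langle O|\Gamma|O\rangle\!\rangle,
\qquad
\mathbb E\big[\operatorname{Tr}(\hat\rho_1\hat\rho_2)^2\big]=\operatorname{Tr}(\Gamma^2).
\tag{1}
$$

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ for the operator norm.

## 3 Block shadow

Let $k$ divide $n$, and put

$$
d=2^k,\qquad m=n/k,\qquad D=d^m=2^n,\qquad \alpha=m/d .
$$

The regime $k2^k=\Omega(n)$ is exactly $\alpha=\mathcal O(1)$. The block shadow uses $U=\bigotimes_{i=1}^mU_i$, with independent uniform gates $U_i$ from the Clifford group $\mathrm{Cl}(k)$. With $\phi_i=U_i^\dagger|b_i\rangle\langle b_i|U_i$, we have (Appendix A.2)

$$
\Phi=\bigotimes_{i=1}^m\phi_i,\qquad \hat\rho=\bigotimes_{i=1}^m\big((d+1)\phi_i-I\big).
\tag{2}
$$

Below, $\mathbb E_\rho$ denotes the average over Haar-random pure states.

**Theorem 1** (Cho and Kim [3]). Let $O$ be Hermitian.

1. *Pauli strings.* If a Pauli string $P$ is nontrivial on $w$ blocks, then $\|P\|_{\mathrm{sh},\rho}^2=(d+1)^w$ for every state $\rho$.

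2. *Typical states.* For a fixed observable, and for the observable equal to the state itself,
$$
\mathbb E_\rho\|O\|_{\mathrm{sh},\rho}^2\le e^\alpha\|O\|_2^2,
\qquad
\mathbb E_\rho\|\rho\|_{\mathrm{sh},\rho}^2\le 2+e^\alpha .
$$

3. *Worst case.* Every state $\rho$ satisfies
$$
\|O\|_{\mathrm{sh},\rho}^2\le3^{n/k}\|O\|_2^2 .
$$
If $O=\rho$ is a product of pure states of the blocks, the left side is at least $e^{-2\alpha}3^{n/k}$.

4. *Purity.* For every state $\rho$ and all $\epsilon,\delta\in(0,1)$, we have $|\hat p_2-\operatorname{Tr}(\rho^2)|\le\epsilon$ with probability at least $1-\delta$ whenever
$$
T\ge\max\left\{\frac8\delta\,\frac{3^{n/k}}{\epsilon^2},\ \sqrt{\frac8\delta}\,e^{3\alpha}\,\frac{2^n}{\epsilon}\right\}.
$$
For $k2^k=\Omega(n)$ and constant $\delta$, this is $T=\mathcal O(\max\{3^{n/k}/\epsilon^2,2^n/\epsilon\})$.

Parts 1 and 2 follow by averaging over the state before averaging over the circuit (Appendix B.2). The upper bounds in parts 3 and 4 rest on the following inequality (Appendix B.1).

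**Lemma 1.** For a $d\times d$ matrix $X$, let

$$
\mathcal N(X)=\operatorname{Tr}(X)\,I\otimes I+X\otimes I+I\otimes X^{\mathsf T}.
$$

Then every state $\rho$ satisfies $0\le\Gamma\le\mathcal N^{\otimes m}(\rho)$.

The lemma explains the factor $3^{n/k}$. Each block of $\rho$ is traced out, kept, or transposed, and no combination of these choices has operator norm above one (Appendix B.3). Taking the Hilbert–Schmidt norm instead gives the purity bound (Appendix B.5).

That last step yields $\operatorname{Tr}(\Gamma^2)\le e^{6\alpha}D^2$, whereas the corresponding intermediate estimate in Ref. [3] is $e^{4\alpha}D^2$. The difference affects only the constant hidden in $\mathcal O(\cdot)$. Appendix C.1, which Theorem 1 does not need, recovers the smaller constant by finding the exact maximum of $\operatorname{Tr}(\Gamma^2)$.

## 4 Multi-shot block shadow

Suppose that each of $N_U$ sampled circuits is used for $N_S\ge2$ shots. An observable is then estimated by the mean $\bar o$ of $\operatorname{Tr}(O\hat\rho)$ over all shots. The purity is estimated by the mean $\bar p_2$ of

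$$
h(b,c)=\prod_{i=1}^m\big((d+1)\delta_{b_i,c_i}-1\big)
$$

over the outcomes $b,c$ of all pairs of distinct shots that share a circuit. Define

$$
V_1(O,\rho)=\mathbb E_U\big[\mathbb E[\operatorname{Tr}(O\hat\rho)\mid U]^2\big],\qquad
V_2(O,\rho)=\|O\|_{\mathrm{sh},\rho}^2,\qquad
V_3(\rho)=\mathbb E[h^2].
$$

The variance bounds of Ref. [3] read

$$
\operatorname{Var}(\bar o)\le\frac1{N_U}\Big(V_1+\frac{V_2}{N_S}\Big),
\qquad
\operatorname{Var}(\bar p_2)\le\frac1{N_U}\Big(V_1+\frac{4V_2}{N_S}+\frac{2V_3}{(N_S-1)^2}\Big),
\tag{3}
$$

with $O=\rho$ in the second. Jensen's inequality gives $V_1\le V_2$, and Theorem 1 bounds $V_2$. The remaining typical-case estimates, for fixed $O$, are

$$
\mathbb E_\rho V_1(O,\rho)\le\frac{(1+e^\alpha)\|O\|_2^2}{D+1},
\qquad
\mathbb E_\rho V_3(\rho)\le(1+e^\alpha)D .
\tag{4}
$$

Appendix C.2 proves Eqs. (3) and (4), again without Pauli sums.

## 5 Discussion

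The worst-case and purity bounds for block shadows are estimates of two norms of one operator, and a slightly noisier estimator makes that operator explicit. Parts 2–4 of Theorem 1 use only the first three moments of the block measurement. They therefore hold for products of exact projective 3-designs in any local dimension. It would be interesting to find a similar perturbation for the staggered circuits of Ref. [11], whose snapshots do not factorize.

## References

[1] H.-Y. Huang, R. Kueng, and J. Preskill, "Predicting many properties of a quantum system from very few measurements," Nature Physics 16, 1050 (2020).

[2] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, and H. Pashayan, "Shallow shadows: Expectation estimation using low-depth random Clifford circuits," Phys. Rev. Lett. 133, 020602 (2024).

[3] G. Cho and D. Kim, "Shallow randomized measurement in noisy quantum devices," arXiv:2504.15698.

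[4] D. Grier, H. Pashayan, and L. Schaeffer, "Sample-optimal classical shadows for pure states," arXiv:2211.11810.

[5] A. W. Harrow, "The church of the symmetric subspace," arXiv:1308.6595.

[6] A. Nayak and X. Zhou, "Optimal low-rank quantum state tomography with bounded-sample joint measurements," arXiv:2609.10514.

[7] Z. Huang, K. Wang, and P. Xu, "Worst-case sample complexity bounds for distributed inner product estimation with local randomized measurements," arXiv:2605.14256.

[8] W. Hoeffding, "A class of statistics with asymptotically normal distribution," Ann. Math. Statist. 19, 293 (1948).

[9] Z. Yang, D. Chen, and H. Zhu, "Optimal shadow estimation with minimal measurement settings," arXiv:2606.20003.

[10] J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, "Sublinear copies suffice for fidelity estimation with Pauli measurements," arXiv:2609.35547.

[11] G. Cho, C. Oh, and D. Kim, "Quantum state learning beyond approximate unitary designs," arXiv:2609.39994.

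[12] Z. Webb, "The Clifford group forms a unitary 3-design," Quantum Inf. Comput. 16, 1379 (2016).

[13] H. Zhu, "Multiqubit Clifford groups are unitary 3-designs," Phys. Rev. A 96, 062336 (2017).

## A Preliminaries

For $\pi\in S_t$, the operator $W_\pi$ permutes $t$ tensor factors, and $F$ is the swap of two factors. We regroup tensor factors by block without comment. We repeatedly use $(1+c/d)^m\le e^{c\alpha}$ for $c\ge0$.

### A.1 Moments of random states

Let $\mathbb E_0$ denote the average in which $U$ and $b$ are uniform and independent. Under $\mathbb E_0$, the $\phi_i$ are independent copies of a uniformly random $k$-qubit stabilizer state $\phi$.

**Fact 1** ([5, 12, 13]). For $t=1,2,3$,

$$
\mathbb E_0[\phi^{\otimes t}]=\frac1{d(d+1)\cdots(d+t-1)}\sum_{\pi\in S_t}W_\pi .
$$

The same formula, with $D$ in place of $d$, gives $\mathbb E_\rho[\rho^{\otimes t}]$.

### A.2 Averages over product measurements

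By Born's rule, every function $g$ of $(U,b)$ satisfies

$$
\mathbb E[g]=D\,\mathbb E_0[\operatorname{Tr}(\rho\Phi)\,g].
\tag{5}
$$

For a matrix-valued function $g$ of one block, it follows that

$$
\mathbb E\Big[\bigotimes_{i=1}^m g(\phi_i)\Big]=\mathcal G^{\otimes m}(\rho),
\qquad
\mathcal G(X)=d\,\mathbb E_0[\operatorname{Tr}(X\phi)\,g(\phi)].
\tag{6}
$$

Indeed, both sides are linear in $\rho$, and they agree on tensor products, which span all matrices. The same argument applies if $g$ also depends on an auxiliary variable drawn independently for each block and included in both averages.

Taking $g(\phi)=\phi$ and using Fact 1 gives $\mathcal M=\mathcal M_k^{\otimes m}$, where $\mathcal M_k(X)=(X+\operatorname{Tr}(X)I)/(d+1)$. Thus $\mathcal M_k^{-1}(X)=(d+1)X-\operatorname{Tr}(X)I$, which proves Eq. (2). This inverse is self-adjoint, with eigenvalue $1$ on $I$ and $d+1$ on traceless matrices.

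## B Proofs of the main results

### B.1 Proof of Lemma 1

For each block, toss an independent fair coin to choose the sign in $r_i=d+1\pm\sqrt{d+1}$. Then

$$
\mathbb E[r_i]=d+1,\qquad \mathbb E[r_i^2]=(d+1)(d+2).
$$

Set $Z_i=r_i\phi_i-I$ and $\tilde\rho=\bigotimes_iZ_i$. Averaging $\tilde\rho$ over the coins alone returns $\hat\rho$, so

$$
\mathbb E\,|\tilde\rho\rangle\!\rangle\langle\!\langle\tilde\rho|
=\Gamma+\mathbb E\,|\tilde\rho-\hat\rho\rangle\!\rangle\langle\!\langle\tilde\rho-\hat\rho|
\ \ge\ \Gamma\ \ge\ 0 .
\tag{7}
$$

It remains to evaluate the left side. On one block, the two moments of $r$ cancel the denominators in Fact 1:

$$
\begin{aligned}
d\,\mathbb E_0[\phi\otimes Z\otimes Z]
&=\sum_{\pi\in S_3}W_\pi-(I+W_{(12)})-(I+W_{(13)})+I\\
&=W_{(23)}+W_{(123)}+W_{(132)} .
\end{aligned}
\tag{8}
$$

Tracing against $X\otimes A^\dagger\otimes B$, for arbitrary matrices $X,A,B$, gives

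$$
\begin{aligned}
d\,\mathbb E_0\big[\operatorname{Tr}(X\phi)\langle\!\langle A|Z\rangle\!\rangle\langle\!\langle Z|B\rangle\!\rangle\big]
&=\operatorname{Tr}(X)\operatorname{Tr}(A^\dagger B)+\operatorname{Tr}(A^\dagger XB)+\operatorname{Tr}(A^\dagger BX)\\
&=\langle\!\langle A|\mathcal N(X)|B\rangle\!\rangle .
\end{aligned}
$$

Hence $g=|Z\rangle\!\rangle\langle\!\langle Z|$ has $\mathcal G=\mathcal N$ in Eq. (6), and the left side of Eq. (7) equals $\mathcal N^{\otimes m}(\rho)$. ∎

### B.2 State-averaged variance and Pauli strings

Let $O$ be fixed and set $A=\mathcal M^{-1}(O)$, so that $\operatorname{Tr}(O\hat\rho)=\operatorname{Tr}(A\Phi)$. By Eq. (5), $\mathcal M(A)=D\,\mathbb E_0[\operatorname{Tr}(A\Phi)\Phi]$. Since $\mathbb E_\rho[\rho]=I/D$,

$$
\mathbb E_\rho\|O\|_{\mathrm{sh},\rho}^2
=\mathbb E_0\big[\operatorname{Tr}(O\hat\rho)^2\big]
=\frac{\operatorname{Tr}\big(O\mathcal M^{-1}(O)\big)}D
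\le\frac{(d+1)^m}{D}\|O\|_2^2\le e^\alpha\|O\|_2^2 .
\tag{9}
$$

For a Pauli string, $\mathcal M^{-1}(P)=(d+1)^wP$. The value $\operatorname{Tr}(P\hat\rho)^2=(d+1)^{2w}\langle b|UPU^\dagger|b\rangle^2$ does not depend on $b$, because $UPU^\dagger$ is a Pauli string up to sign. Thus $\|P\|_{\mathrm{sh},\rho}^2$ does not depend on $\rho$, and the equalities in Eq. (9) show that it is $(d+1)^w$. This proves part 1.

For $O=\rho$, fix $(U,b)$. Equation (2) gives

$$
\operatorname{Tr}\hat\rho=1,\qquad \hat\rho\,\Phi=D\Phi,\qquad \operatorname{Tr}(\hat\rho^2)=(d^2+d-1)^m\le e^\alpha D^2 .
$$

Summing the six permutations in the third Haar moment, we obtain

$$
D\,\mathbb E_\rho\big[\operatorname{Tr}(\rho\Phi)\operatorname{Tr}(\rho\hat\rho)^2\big]
=\frac{1+2D+2D^2+\operatorname{Tr}(\hat\rho^2)}{(D+1)(D+2)}\le2+e^\alpha .
$$

By Eq. (5), applying $\mathbb E_0$ to the left side gives $\mathbb E_\rho\|\rho\|_{\mathrm{sh},\rho}^2$. Together with Eq. (9), this proves part 2. ∎

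### B.3 Worst-case shadow norm

Expand $\mathcal N^{\otimes m}(\rho)$ into $3^m$ terms. Each term keeps a set $J$ of blocks, transposes a disjoint set $K$, and traces out the rest. Up to the order of the factors, it equals $\rho_{J\cup K}^{\mathsf T_K}\otimes I$, where $\rho_{J\cup K}$ is the reduced state and $\rho_\emptyset=1$. Partial transposition only rearranges matrix entries, so

$$
\big\|\rho_{J\cup K}^{\mathsf T_K}\big\|_\infty\le\big\|\rho_{J\cup K}^{\mathsf T_K}\big\|_2=\|\rho_{J\cup K}\|_2\le1 .
$$

Lemma 1 gives $\|\Gamma\|_\infty\le3^m$, and Eq. (1) gives the upper bound in part 3. ∎

### B.4 Tightness of the worst-case bound

Let $O=\rho=\bigotimes_i\psi_i$ with each $\psi_i$ pure. The second moment then factorizes over the blocks. With $x=\operatorname{Tr}(\psi_i\phi)$, Fact 1 shows that each block contributes

$$
d\,\mathbb E_0\big[x\,((d+1)x-1)^2\big]=\frac{6(d+1)}{d+2}-4+1=\frac3{1+2/d}.
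$$

Hence $\|\rho\|_{\mathrm{sh},\rho}^2=3^m(1+2/d)^{-m}\ge e^{-2\alpha}3^m$, which completes part 3. ∎

### B.5 Single-shot purity estimation

Put $G=\mathcal N^{\otimes m}(\rho)$. By Lemma 1, $\operatorname{Tr}(G^2)-\operatorname{Tr}(\Gamma^2)=\operatorname{Tr}[(G-\Gamma)(G+\Gamma)]\ge0$. On one block, multiplying out gives

$$
\operatorname{Tr}[\mathcal N(X)\mathcal N(X')]
=(d^2+4d+2)\operatorname{Tr}(X)\operatorname{Tr}(X')+2d\operatorname{Tr}(XX')
=\operatorname{Tr}[Q\,(X\otimes X')],
$$

where $Q=(d^2+4d+2)I+2dF$ has norm at most $(d+3)^2$. The identity extends to $m$ blocks by bilinearity, so

$$
\operatorname{Tr}(\Gamma^2)\le\operatorname{Tr}(G^2)=\operatorname{Tr}[Q^{\otimes m}(\rho\otimes\rho)]\le(d+3)^{2m}\le e^{6\alpha}D^2 .
\tag{10}
$$

By Eq. (1), each summand of $\hat p_2$ has variance at most $\operatorname{Tr}(\Gamma^2)$. Summands with disjoint indices are independent. Each summand shares exactly one index with $2(T-2)$ others. Conditioning on the shared snapshot shows that each such covariance is $\operatorname{Var}(\operatorname{Tr}(\rho\hat\rho))$, which is at most $3^m$ by part 3. Therefore

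$$
\operatorname{Var}(\hat p_2)\le\binom T2^{-1}\Big(2(T-2)3^m+\operatorname{Tr}(\Gamma^2)\Big)
\le\frac{4\cdot3^m}T+\frac{4e^{6\alpha}D^2}{T^2}.
$$

For $T$ as in part 4, each of the last two terms is at most $\delta\epsilon^2/2$. Chebyshev's inequality completes the proof of Theorem 1. ∎

## C Additional calculations

### C.1 Exact maximum of $\operatorname{Tr}(\Gamma^2)$

Let $Y=(d+1)\phi-I$. The coin average of $Z\otimes Z$ is $Y\otimes Y+(d+1)\phi\otimes\phi$. Subtracting the contribution of the second term from Eq. (8) gives

$$
d\,\mathbb E_0[\phi\otimes Y\otimes Y]=(I+W_{(12)}+W_{(13)})\,\frac{(d+1)W_{(23)}-I}{d+2}.
$$

By Eq. (6), $\mathbb E[\hat\rho\otimes\hat\rho]=\mathcal K^{\otimes m}(\rho)$, where

$$
\mathcal K(X)=S_X\,\frac{(d+1)F-I}{d+2},\qquad S_X=\operatorname{Tr}(X)\,I\otimes I+X\otimes I+I\otimes X .
$$

Write $u=\operatorname{Tr}(X)\operatorname{Tr}(X')$ and $v=\operatorname{Tr}(XX')$. The operator $S_X$ commutes with $F$, and

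$$
\operatorname{Tr}(S_XS_{X'})=(d^2+4d+2)u+2dv,\qquad \operatorname{Tr}(FS_XS_{X'})=(d+4)u+4v .
$$

It follows that $\operatorname{Tr}[\mathcal K(X)\mathcal K(X')]=a_0u+a_1v$, with positive coefficients

$$
a_0=\frac{d^3+4d^2+2d-2}{d+2},\qquad a_1=\frac{2(d^2-2)}{d+2}.
$$

Equation (1) gives $\operatorname{Tr}(\Gamma^2)=\operatorname{Tr}\big[(\mathbb E[\hat\rho\otimes\hat\rho])^2\big]$. As in Eq. (10), we obtain

$$
\operatorname{Tr}(\Gamma^2)=\operatorname{Tr}\big[(a_0I+a_1F)^{\otimes m}(\rho\otimes\rho)\big]
\le\Big(d^2+4d-6+\frac6{d+2}\Big)^m\le e^{4\alpha}D^2 .
$$

Products of pure block states attain the first inequality. For $k=1$, the maximum is $(15/2)^n$, in agreement with Ref. [7]. Using this estimate in Appendix B.5 replaces $e^{3\alpha}$ by $e^{2\alpha}$ in part 4.

### C.2 Multi-shot variance bounds

*Observables.* By the law of total variance, the mean over one circuit has variance $V_1-\operatorname{Tr}(O\rho)^2+(V_2-V_1)/N_S$. This gives the first bound in Eq. (3).

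Next, $\mathbb E[\operatorname{Tr}(O\hat\rho)\mid U]=\operatorname{Tr}(\rho H_U)$, where $H_U=\sum_b\operatorname{Tr}(O\hat\rho)\,\Phi$. Since $\sum_b\hat\rho=I$, we have $(\operatorname{Tr}H_U)^2=(\operatorname{Tr}O)^2\le D\|O\|_2^2$. Equation (9) gives $\mathbb E_U\operatorname{Tr}(H_U^2)=D\,\mathbb E_0[\operatorname{Tr}(O\hat\rho)^2]\le De^\alpha\|O\|_2^2$. The first bound in Eq. (4) now follows from

$$
\mathbb E_\rho\big[\operatorname{Tr}(\rho H_U)^2\big]=\frac{(\operatorname{Tr}H_U)^2+\operatorname{Tr}(H_U^2)}{D(D+1)} .
$$

*Purity.* The snapshot for outcome $b$ is diagonal in the measured basis, with eigenvalues $h(b,c)$. Hence $\mathbb E[h(b,c)\mid U,b]=\operatorname{Tr}(\rho\hat\rho)$, and $\bar p_2$ is unbiased. For one circuit, the product of two summands sharing zero, one, or two shots therefore has mean $V_1(\rho,\rho)$, $V_2(\rho,\rho)$, or $V_3(\rho)$, respectively. These cases make up fractions at most $1$, $4/N_S$, and $2/(N_S-1)^2$ of all products. This gives the second bound in Eq. (3).

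Finally, $h^2=\prod_i(1+(d^2-1)\delta_{b_i,c_i})$. After averaging over $U_i$, the event $b_i=c_i$ corresponds to the two-copy operator $d\,\mathbb E_0[\phi^{\otimes2}]=(I+F)/(d+1)$. Thus

$$
V_3(\rho)=\operatorname{Tr}\big[(dI+(d-1)F)^{\otimes m}(\rho\otimes\rho)\big].
$$

Substituting $\mathbb E_\rho[\rho\otimes\rho]=(I+F^{\otimes m})/(D(D+1))$ gives

$$
\mathbb E_\rho V_3(\rho)=\frac{(d^3+d^2-d)^m+D^3}{D(D+1)}\le(1+e^\alpha)D ,
$$

which is the second bound in Eq. (4). ∎
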